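\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[english]{babel}
\usepackage[comma]{natbib}
\usepackage{algorithm}
\newtheorem{prop}{Proposition}[section]
\newcommand{\R}{\mathcal{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ty}{\hat{t}_{y\pi}}

\begin{document}

\title{Asymptotic normality of the Narain-Horvitz-Thompson estimator under a fast cube method of growing width}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Confidence intervals under balanced sampling rest on a normal approximation and on the variance formula of \citet{dt05}. For the fast cube algorithm, which moves $q+1$ units at a time to balance $q$ variables, \citet{c14} proves mean square consistency. We let the algorithm move the first $m$ undecided units in a uniformly distributed admissible direction. For fixed $q$ and a fixed sampling fraction, the width $m$ may grow arbitrarily slowly. For unequal probabilities, and for any order of the frame in which the balancing variables are not locally collinear, we prove asymptotic normality, identify the variance and estimate it consistently. This variance is computed from the fluid model of a queue with $m$ servers. It never exceeds the Deville-Till\'e formula, a property which fails for every fixed width. When the frame is in random order, the Deville-Till\'e formula is asymptotically exact.
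\end{abstract}

\section{Introduction} \label{sec:1}

\noindent When a balanced sample is drawn by the cube method \citep{dt04}, a total $t_y$ is usually estimated by the estimator $\ty$ of \citet{n51} and \citet{ht52}. Its second-order inclusion probabilities are intractable \citep{tw17}, so that the variance is obtained by simulation \citep{bc11} or from the heuristic residual formula $V_{DT}$ of \citet{dt05}. Large frames are handled by the fast algorithm of \citet{ct06}. \citet{c14} proves mean square consistency for this algorithm, through a bound which increases with the number of units moved at each step. Asymptotic normality is known for pivotal sampling, where only the sample size is constrained \citep{cl21}. It is also known for the Gram-Schmidt walk, a different design which trades balance against robustness \citep{hssz24,cdg23}. For the cube method, \citet{dhv24} obtain it under a linear superpopulation model and subject to a conjecture on the algorithm. \\

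\noindent In this paper, we show that design-based inference is justified as soon as the number $m$ of units moved by the fast algorithm tends to infinity, the direction being drawn uniformly. The algorithm still makes a single pass through the frame, at a cost $O(Nmq^2)$ for $N$ units and $q$ balancing variables. We give an explicit quantity $V_m$, which depends on the order of the frame, and an estimator $\hat V_m$ such that
\begin{equation} \label{goal}
V(\ty)/V_m \to 1 \qquad\textrm{and}\qquad \hat V_m^{-1/2}(\ty-t_y) \to \mathcal N(0,1) \textrm{ in law}
\end{equation}
(Proposition \ref{main}). We have $V_m\le V_{DT}$, and $V_m$ incorporates the gain from any coarse stratification of the frame into consecutive parts (Proposition \ref{comp}). No fixed width makes $V_{DT}$ an upper bound (Proposition \ref{nec}). If the frame is in random order, (\ref{goal}) holds with $V_{DT}$ and its usual estimator (Proposition \ref{rand}). All limits are taken along a sequence of finite populations, whose index is omitted, and no model is assumed for $y$. \\

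\noindent The proof compares the algorithm with a queue in which $m$ servers each hold a unit until a Brownian motion started at its inclusion probability leaves $(0,1)$. Rounding by small Gaussian steps in a subspace is due to \citet{lm15}. Here each step runs to a face of the cube, so that its length depends on its direction; Sections \ref{sec:3} and \ref{sec:4} deal with this dependence. Section \ref{sec:5} shows that the queue forgets its errors, which is needed since their number grows with $N/m$. Fluid models of many-server queues are classical \citep{kr11}, and that section is in the spirit of Doeblin's argument for the renewal equation \citep{g18}. Each proposition is proved by the argument which precedes it.

\section{Finite population framework} \label{sec:2}

\noindent The frame is a list $U=\{1,\ldots,N\}$ with inclusion probabilities $0<\pi_k<1$. Let $d_k=\pi_k(1-\pi_k)$ and $d=\sum_k d_k$. Let $x_k\in\mathbb R^q$ be the balancing variables, with $q\ge1$, and put $a_k=x_k/\pi_k$, $\check y_k=y_k/\pi_k$ and $b_k=(a_k^\top,\check y_k)^\top$. If $I_k$ indicates that $k$ is in the sample $S$, then $\ty=\sum_k I_k\check y_k$. For a non-negative definite matrix $H$ of order $q+1$, let $\|H\|$ be its operator norm, $\ell(H)$ the smallest eigenvalue of its upper left $q\times q$ block, and
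\[
\R(H)=\min_{\beta\in\mathbb R^q}\,(-\beta^\top,1)\,H\,(-\beta^\top,1)^\top .
\]
Up to corrections for degrees of freedom, the formula of \citet{dt05} and its estimator are
\[
V_{DT}=\R(\Gamma),\quad \Gamma=\sum_{k\in U}d_kb_kb_k^\top,\qquad
\hat V_{DT}=\R(\hat\Gamma),\quad \hat\Gamma=\sum_{k\in S}(1-\pi_k)b_kb_k^\top .
\]

\noindent The sample is drawn by Algorithm \ref{algo}. The width $m=q+1$ gives the fast algorithm of \citet{ct06}. If the last units are decided by the ordinary cube method, the balancing equations hold exactly until at most $q$ units are left.

\begin{algorithm}[htb!]
Start from $\pi(0)=\pi$. Call $k$ undecided at step $i$ if $0<\pi_k(i)<1$. While at least $m$ units are undecided:
\begin{enumerate}
\item Let the window $U_i$ consist of the first $m$ undecided units, and let $\mathcal K_i=\{v\in\mathbb R^{U_i}:\sum_k v_ka_k=0\}$.
\item Draw a standard normal vector $g(i)$ in $\mathbb R^{U_i}$. Let $u(i)$ be its orthogonal projection on $\mathcal K_i$, extended by zero outside $U_i$.
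\item Let $\lambda_i^+$ and $\lambda_i^-$ be the largest numbers such that $\pi(i)\pm\lambda_i^\pm u(i)\in[0,1]^N$. Take $\lambda_i=\lambda_i^+$ with probability $\lambda_i^-/(\lambda_i^++\lambda_i^-)$, and $\lambda_i=-\lambda_i^-$ otherwise. Put $\pi(i+1)=\pi(i)+\lambda_iu(i)$.
\end{enumerate}
Let $T\le N$ be the number of steps. Decide the remaining units by any procedure for which the expectation of $I$ given the past is $\pi(T)$.
\caption{The fast cube method with width $m$} \label{algo}
\end{algorithm}

\noindent Write $\varpi=3.14159\ldots$ and $\mu=\varpi^2/2$. The letters $c,C$ stand for positive absolute constants. The probability that a standard Brownian motion started at $p$ stays in $(0,1)$ up to time $s>0$ is
\begin{equation} \label{series}
w(p,s)=\sum_{j\textrm{ odd}}\frac{4}{j\varpi}\sin(j\varpi p)\,e^{-\mu j^2s}.
\end{equation}
Put $w_k(s)=w(\pi_k,s)$ for $s>0$, $w_k(0)=1$, and $w_k(s)=0$ for $s<0$. Then $w_k$ decreases on $[0,\infty)$ and $\int w_k=d_k$. With $\psi(s)=(1+s^{-1/2})e^{-\mu s}$, we have
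\begin{equation} \label{wb}
d_ke^{-\mu s}\le w_k(s)\le Cd_k\psi(s)\quad(s>0),\qquad -w_k'(s)\ge c\,d_ke^{-\mu s}\quad(s\ge1).
\end{equation}
The first bound holds because $e^{-\mu s}\sin(\varpi\pi_k)$ is the expectation of $\sin(\varpi\,\cdot)$ at the stopped motion. The other two follow from (\ref{series}) and $|\sin(j\varpi p)|\le j\sin(\varpi p)$. \\

\noindent A \emph{schedule} is a sequence $\tau=(\tau_1\le\cdots\le\tau_N)$ of entry times. Let $\Lambda=d/m$ and
\[
H_\tau(s)=\sum_kw_k(s-\tau_k)b_kb_k^\top,\qquad \nu_\tau(s)=\frac1m\sum_kw_k(s-\tau_k),
\]
\[
G_\tau(s)=\int_{-\infty}^s\nu_\tau,\qquad X_\tau(s)=\frac1m\sum_{\tau_k\le s}d_k,\qquad
\varepsilon(\tau)=\frac1\Lambda\int_{\mathbb R}\big|\nu_\tau-1_{[0,\Lambda]}\big| .
\]
We have $\int H_\tau=\Gamma$ and $\int\nu_\tau=\Lambda$. The defect $\varepsilon(\tau)$ measures how far the schedule is from keeping $m$ servers busy. From (\ref{wb}),
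\begin{equation} \label{XG}
0\le X_\tau(s)-G_\tau(s)=\frac1m\sum_{\tau_k\le s}\int_{s-\tau_k}^\infty w_k
\le\frac Cm\sum_{\tau_k\le s}d_ke^{-\mu(s-\tau_k)}\le C'\int_s^{s+1}\nu_\tau .
\end{equation}

\noindent The \emph{fluid schedule} $\tau^*$ is defined by $\tau_1^*=0$ and
\[
\tau_k^*=\min\Big\{s\ge\tau_{k-1}^*:\ \sum_{l<k}w_l(s-\tau_l^*)\le m-1\Big\}.
\]
It depends only on $m$ and on the ordered inclusion probabilities. We have $\nu_{\tau^*}\le1$ everywhere and $\nu_{\tau^*}\ge1-1/m$ on $[0,\tau_N^*]$, and $\int_{\tau_N^*}^\infty\nu_{\tau^*}\le C$ by (\ref{XG}). Hence, if $\Lambda\ge m$,
\begin{equation} \label{defect}
\varepsilon(\tau^*)+|\tau_N^*/\Lambda-1|\le C/m .
\end{equation}
Write $H^*=H_{\tau^*}$. The variance in (\ref{goal}) and its estimator are
\begin{align*}
V_m&=\int_0^\infty\R\{H^*(s)\}\,ds=\int_0^\infty\min_\beta\sum_{k\in U}w_k(s-\tau_k^*)(\check y_k-a_k^\top\beta)^2\,ds,\\
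\hat V_m&=\int_0^\infty\R\{H^S(s)\}\,ds,\qquad H^S(s)=\sum_{k\in S}\pi_k^{-1}w_k(s-\tau_k^*)b_kb_k^\top .
\end{align*}

\noindent For a threshold $\kappa\in(0,1]$, let $\eta$ be the proportion of times $s\in[0,\Lambda]$ at which $\ell\{H^*(s)\}<\kappa m$. We use the following assumptions.
\begin{itemize}
\item[] H1. We have $m\to\infty$, $m^3\le d$ and $\log(N/d)\le m^{o(1)}$.
\item[] H2. We have $\|b_k\|\le1$ for all $k$, and both $q$ and $1/\kappa$ are at most $m^{o(1)}$.
\item[] H3. We have $\eta=O(m^{-c_0})$ for some constant $c_0>0$.
\item[] H4. We have $V_m\ge m^{-o(1)}d$.
\end{itemize}
Assumption (H1) allows for vanishing sampling fractions, and lets $m$ grow arbitrarily slowly if $N/d$ is bounded. The bound on $b_k$ only fixes the units of measurement of $x$ and $y$. Assumption (H3) can be checked before sampling.

\medskip
\noindent Suppose for instance that $H=\sum d_kb_kb_k^\top$ satisfies $\min\{\ell(H),\R(H)\}\ge\kappa'm$ whenever the sum is over a run of consecutive units with $\sum d_k\ge m$, where $1/\kappa'\le m^{o(1)}$. By (\ref{XG}), there is a constant $C_1$ such that, for $C_1\le s\le\tau_N^*$, the units with $s-C_1<\tau_k^*\le s$ form such a run. Then (\ref{wb}) and (\ref{defect}) give (H3) with $\kappa=c\kappa'$, as well as (H4). \\

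\noindent From now on (H1) and (H2) hold and $m$ is large. Let $L=\log(mN/d)$. We write $A\lesssim B$ if $A\le C(qL/\kappa)^CB$; this factor is $m^{o(1)}$.

Let $\R_\kappa$ be defined as $\R$, with the minimum restricted to $\|\beta\|\le8/\kappa$. It is Lipschitz with constant $1+64/\kappa^2$, and it equals $\R(H)$ when $\|H\|\le2$ and $\ell(H)\ge\kappa/4$. Separating the cases $\|H'-H\|\le\kappa/4$ and $\|H'-H\|>\kappa/4$, we get
\begin{equation} \label{lip}
|\R(H')-\R(H)|\lesssim\|H'-H\|+1\{\ell(H)<\kappa/2\}\qquad\textrm{if }\|H\|\le1 .
\end{equation}

\section{Variance of one step of the algorithm} \label{sec:3}

\noindent Fix a step $i<T$. Let $E_i$ be the expectation given the past, before $g(i)$ is drawn, and omit the index $i$ from $g,u,\lambda^\pm$. Given $g$, the variable $\lambda_i$ has mean zero and variance $\lambda^+\lambda^-$. The covariance $P$ of $u$ is the projector on $\mathcal K_i$, so that $\sum_{k\in U_i}(1-P_{kk})\le q$. We have $\lambda^\pm\le1/\|u\|_\infty\le\sqrt m/\|u\|$, where $\|u\|^2$ is chi-square with at least $m-q$ degrees of freedom. Every fixed conditional moment of $\lambda^\pm$ is therefore bounded.

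Call an event \emph{rare} if its conditional probability is at most $Ce^{-cL^2}$. A union of $m^C$ rare events is rare. On a rare event, a variable with conditional second moment at most $m^C$ contributes at most $\epsilon_0=m^{-10}d/N$ to the conditional expectation. \\

\noindent We use the inequality $\|F(g)-EF(g)\|_{L^p}\le C\sqrt p\,\big\|\,\|\nabla F(g)\|\,\big\|_{L^p}$ for $p\ge2$ \citep[Theorem 2.2]{p86}. Let $c_k$ be elements of a Hilbert space and $f_k$ smooth functions with $|f_k'(x)|\le1+|x|$, all determined by the past. Apply the inequality to each coordinate of $\sum_kc_kf_k(u_k)$, and use Minkowski's inequality in $L^{p/2}$. This bounds the $L^p$ norm of the centred sum by $Cp(\sum_k\|c_k\|^2)^{1/2}$. Markov's inequality with $p=cL^2$ shows that, outside a rare event,
\begin{equation} \label{conc}
\Big\|\sum_{k\in U_i}c_k\{f_k(u_k)-E_if_k(u_k)\}\Big\|\le L^2\Big(\sum_{k\in U_i}\|c_k\|^2\Big)^{1/2}.
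\end{equation}
In particular, outside a rare event, $|\,\|u\|^2/m-1|\le m^{-1/3}$ and $\lambda^\pm\le2$; also $\|u\|_\infty\le L$.

Define the clock $s_i=\sum_{l<i}\lambda_l^2$. Since $E\sum_{i<T}\lambda_i^2\|u(i)\|^2=E\|\pi(T)-\pi\|^2\le d$, we obtain
\begin{equation} \label{clock}
Es_T\le(1+2m^{-1/3})\Lambda,\qquad E\sum_{i<T}\lambda_i^4\le C\Lambda .
\end{equation}
Taking $f_k(x)=x$ in (\ref{conc}) gives
\begin{equation} \label{crude1}
E_i\Big\|\lambda_i\sum_{k\in U_i}u_kc_k\Big\|^2\le(L^4E_i\lambda_i^2+\epsilon_0)\sum_{k\in U_i}\|c_k\|^2 .
\end{equation}
For non-random $c_k$, the orthogonality of the steps then yields
\begin{equation} \label{crude}
E\Big\|\sum_{k\in U}\{\pi_k(T)-\pi_k\}c_k\Big\|^2\lesssim d\,\max_k\|c_k\|^2 .
\end{equation}

\noindent We now sharpen (\ref{crude1}) for the variable of interest. Let $H_i=\sum_{k\in U_i}b_kb_k^\top$, and suppose that $\ell(H_i)\ge\kappa m/2$. The vector $r=P\check y$ consists of the residuals of the regression of $\check y_k$ on $a_k$ in the window. Thus
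\[
\check y^\top u=r^\top u,\qquad R:=\|r\|^2=\R(H_i)\le m,\qquad\|r\|_\infty\lesssim1,\qquad1-P_{kk}\le\frac2{\kappa m}.
\]
If $R\le\sqrt m$, then (\ref{step}) below follows from (\ref{crude1}) with $c_k=r_k$. Suppose that $R>\sqrt m$.

Let $B$ consist of the $\lceil L^2\rceil$ units of $U_i$ for which $\pi_k(i)$ is closest to $\{0,1\}$, and let $h$ be the largest of their distances to $\{0,1\}$. The matrix $\Id-P_{BB}$ is non-negative definite with trace at most $1/2$. The projection of $r$ on $\{v\in\mathcal K_i:v_B=0\}$ is $r'=r-P_{\cdot B}P_{BB}^{-1}r_B$, and
\[
R-\|r'\|^2=\|r-r'\|^2=r_B^\top P_{BB}^{-1}r_B\lesssim1 .
\]
So the unit vector $f=r'/\|r'\|$ satisfies $\|f\|_\infty\lesssim R^{-1/2}$. The standard normal variable $\xi=f^\top u$ is independent of $\tilde u=u-\xi f$, and $\tilde u_B=u_B$. Outside a rare event,
\begin{equation} \label{xi}
|\xi|\le L,\qquad|(r^\top u)^2-R\xi^2|\lesssim\sqrt m,\qquad\|u-\tilde u\|_\infty\lesssim R^{-1/2}.
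\end{equation}

Let $\tilde\lambda^\pm$ be the step lengths computed from $\tilde u$. They too have bounded moments. We have
\[
\frac1{\lambda^\pm}=\max_{k\in U_i}\max\Big\{\frac{\pm u_k}{1-\pi_k(i)},\frac{\mp u_k}{\pi_k(i)}\Big\}.
\]
Since $u_k-g_k$ has variance $1-P_{kk}$, we have $|u_k-g_k|\le1$ on $B$ outside a rare event. The $g_k$ are independent. So, outside a rare event, $B$ contains a unit with $|g_k|\ge2$ for which $g_k$ points towards the nearer endpoint, and another for which it points away. Then $1/\lambda^\pm\ge1/h$. When $u$ is replaced by $\tilde u$, the terms with $k\in B$ are unchanged, and the others change by at most $\|u-\tilde u\|_\infty/h$. Therefore
\[
|\lambda^\pm/\tilde\lambda^\pm-1|\le\|u-\tilde u\|_\infty\lesssim R^{-1/2}.
\]
By independence, $E_i\{\tilde\lambda^+\tilde\lambda^-(\xi^2-1)\}=0$. Hence $|E_i\{\lambda^+\lambda^-(\xi^2-1)\}|\lesssim R^{-1/2}E_i\lambda_i^2+\epsilon_0$. Together with (\ref{xi}), this proves Proposition \ref{onestep}.

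\begin{prop} \label{onestep}
Assume (H1)-(H2). At any step $i<T$ such that $\ell(H_i)\ge\kappa m/2$,
\begin{equation} \label{step}
\big|E_i\{\lambda_i\,\check y^\top u(i)\}^2-\R(H_i)\,E_i\lambda_i^2\big|\lesssim\sqrt m\,E_i\lambda_i^2+m\epsilon_0 .
\end{equation}
\end{prop}

\section{Composition of the window} \label{sec:4}

\noindent Let $\hat\tau_k=s_i$ if $k$ first belongs to the window at step $i<T$, and $\hat\tau_k=s_T$ if it never does. This is a random schedule. Let $\hat H(s)=H_i$ for $s_i\le s<s_{i+1}$ and $i<T$, and $\hat H(s)=0$ at other times. Our aim is to compare $\hat H$ with $H_{\hat\tau}$. \\

\noindent Let $c_k$ be non-random matrices of order $q+1$ with $0\preceq c_k\preceq\Id$. Denote the Frobenius norm by $|\cdot|$. For $j\ge1$ and $i\le T$, put
\[
Z_j(i)=\sum_{\hat\tau_k\le s_i}\Big[\sin\{j\varpi\pi_k(i)\}-e^{-\mu j^2(s_i-\hat\tau_k)}\sin(j\varpi\pi_k)\Big]c_k .
\]
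A unit contributes zero when it enters, and the first sine vanishes once it is decided. With $\theta=j\varpi\lambda_i$ and $z_k=j\varpi\pi_k(i)$, we thus have $Z_j(0)=0$ and
\[
Z_j(i+1)=e^{-\theta^2/2}Z_j(i)+\theta D_1+\theta^2D_2,
\]
where $D_1=\sum_{k\in U_i}u_k\cos(z_k)c_k$, $D_2=\sum_{k\in U_i}f_{k,\theta}(u_k)c_k$ and
\[
f_{k,\theta}(x)=\theta^{-2}\big\{\sin(z_k+\theta x)-e^{-\theta^2/2}\sin z_k-\theta x\cos z_k\big\}.
\]
Taylor's formula gives $|f_{k,\theta}(x)|\le1+x^2$, $|f_{k,\theta}'(x)|\le|x|$ and $|\partial_\theta f_{k,\theta}(x)|\le C(1+|x|^3)$. For a non-random $\theta$,
\[
|E_if_{k,\theta}(u_k)|\le\theta^{-2}\big(e^{-\theta^2P_{kk}/2}-e^{-\theta^2/2}\big)\le(1-P_{kk})/2,
\]
and these bounds add up to at most $q/2$.

Let $D=|D_1|+|D_2|$. For $j\le m$, apply (\ref{conc}) to $D_1$, and to $D_2$ at all points of a grid of mesh $m^{-2}$ in $|\theta|\le2\varpi m$. This covers the actual value of $\theta$, whatever its dependence on $u$, and gives $D\lesssim\sqrt m$ outside a rare event. In all cases $D\lesssim m+\|u\|^2$. So for every $j\ge1$, we have $D^2\lesssim jm$ outside a rare event.

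Expand the square in the recursion, and use $1-e^{-\theta^2/2}\le|\theta|$ and $1-e^{-\theta^2}\ge\theta^2/(1+\theta^2)$. Writing $Z=Z_j(i)$, we get
\begin{align*}
|Z_j(i+1)|^2&\le e^{-\theta^2}|Z|^2+2\theta\langle Z,D_1\rangle+2\theta^2|Z|D+\theta^2(1+\theta^2)D^2\\
&\le|Z|^2+2\theta\langle Z,D_1\rangle-\frac{\theta^2}{2(1+\theta^2)}|Z|^2+3\theta^2(1+\theta^2)D^2 .
\end{align*}
The term $\theta\langle Z,D_1\rangle$ has mean zero. Summing over the steps and using (\ref{clock}),
\begin{equation} \label{energy}
E|Z_j(T)|^2+E\sum_{i<T}\frac{\lambda_i^2}{1+\lambda_i^2}|Z_j(i)|^2\lesssim j^5d .
\end{equation}
By the Cauchy-Schwarz inequality and (\ref{clock}), $E\sum_{i<T}\lambda_i^2|Z_j(i)|\lesssim j^{5/2}m^{-1/2}d$.

Let $\rho=m^{-1/4}$ and
\[
\Xi_i=\Big|\sum_{\hat\tau_k\le s_i}\big[w\{\pi_k(i),\rho\}-w_k(s_i-\hat\tau_k+\rho)\big]c_k\Big| .
\]
By (\ref{series}), $\Xi_i\le C\sum_jj^{-1}e^{-\mu j^2\rho}|Z_j(i)|$. Hence
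\begin{equation} \label{Xi}
E\sum_{i<T}\lambda_i^2\,\Xi_i\lesssim\rho^{-5/4}m^{-1/2}d\le m^{-1/8}d .
\end{equation}

\noindent Define
\[
\Delta_c(s)=\sum_{i<T}1_{[s_i,s_{i+1})}(s)\sum_{k\in U_i}c_k-\sum_{k\in U}w_k(s-\hat\tau_k)c_k .
\]
The function $w(\cdot,\rho)$ is at most $1$ and vanishes at $0$ and $1$, and $w_k$ decreases. So for $s_i\le s<s_{i+1}$, we have $\Delta_c(s)\succeq-\Theta_c(s)\Id$ with
\[
\Theta_c(s)=\Xi_i+\sum_{\hat\tau_k\le s}\{w_k(s-\hat\tau_k)-w_k(s-\hat\tau_k+\rho)\}.
\]
The last sum has integral at most $\sum_k\int_0^\rho w_k\le C\sqrt\rho\,d$. For $s\ge s_T$ the same inequality holds with $\Theta_c(s)=m\nu_{\hat\tau}(s)$. Fewer than $m$ units are undecided at step $T$, so (\ref{XG}) gives
\[
\int_{s_T}^\infty m\nu_{\hat\tau}\le C\sum_ke^{-\mu(s_T-\hat\tau_k)}\sin(\varpi\pi_k)\le C\{m+|Z_1(T)|\},
\]
where $Z_1$ is computed with $c_k=\Id$. By (\ref{energy}) and (\ref{Xi}), we conclude that $E\int_0^\infty\Theta_c\lesssim m^{-1/8}d$.

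This lower bound is turned into a two-sided bound by conservation of variance. We have $\Delta_{\Id}=m(1_{[0,s_T)}-\nu_{\hat\tau})\Id$, and the scalar factor has expected integral $mEs_T-d\le2m^{-1/3}d$ by (\ref{clock}). Its negative part is at most $\Theta_{\Id}$, so that
\[
E\int\big|1_{[0,s_T)}-\nu_{\hat\tau}\big|\lesssim m^{-1/8}\Lambda .
\]
This also bounds $E|s_T-\Lambda|$. Finally, $\Delta_c=\Delta_{\Id}-\Delta_{\Id-c}\preceq\Delta_{\Id}+\Theta_{\Id-c}\Id$. The choice $c_k=b_kb_k^\top$ gives Proposition \ref{window}.

\begin{prop} \label{window}
Assume (H1)-(H2). Then
\[
E\varepsilon(\hat\tau)+E|s_T/\Lambda-1|+\frac1d\,E\int_0^\infty\|\hat H(s)-H_{\hat\tau}(s)\|\,ds\lesssim m^{-1/8}.
\]
\end{prop}

\noindent No condition on the rank of the balancing variables has been used in this section.

\section{Stability of the entry times} \label{sec:5}

\noindent A small defect does not make $\hat\tau$ close to $\tau^*$, because the two schedules may drift apart by an amount of order $\varepsilon(\hat\tau)\Lambda$. We show that they agree locally, up to a translation. The argument is deterministic. \\

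\noindent Consider first two schedules $\tau,\tau'$, an integer $J\ge4$ and $\epsilon\in(0,1]$ such that
\begin{equation} \label{local}
G_\tau(0)=G_{\tau'}(0),\qquad\int_0^{J+1}\big(|\nu_\tau-1|+|\nu_{\tau'}-1|\big)\le\epsilon .
\end{equation}
By (\ref{XG}), both $X_\tau(s)$ and $X_{\tau'}(s)$ are within $C$ of $G_\tau(0)+s$ for $s\in[0,J]$. Let
\[
A_+(v)=\{k:\tau_k\le v<\tau_k'\},\qquad A_-(v)=\{k:\tau_k'\le v<\tau_k\}.
\]
Both schedules admit the units in the same order, so one of these sets is empty. Hence $\zeta_\pm(v)=m^{-1}\sum_{k\in A_\pm(v)}d_k$ are the positive and negative parts of $X_\tau(v)-X_{\tau'}(v)$. Put
\[
F_\pm(s)=\frac1m\int_{-\infty}^s\sum_{k\in A_\pm(v)}w_k(s-v)\,dv,\qquad e_\pm(s)=\int_{-\infty}^s\zeta_\pm(v)e^{-\mu(s-v)}\,dv,
\]
and $F=\min(F_+,F_-)$. Since $F_+-F_-=G_\tau-G_{\tau'}$, we have $|F_+-F_-|\le\epsilon$ on $[0,J]$. Separating the units according to whether $\tau'_k\le s$, we get $F_+\le X_{\tau'}-G_{\tau'}+\zeta_+\le C$ on $[0,J]$. From (\ref{wb}),
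\begin{equation} \label{Fe}
e_\pm(s)\le F_\pm(s),\qquad\int_{s-1}^sF_\pm\le Ce_\pm(s).
\end{equation}

Let $\alpha=\epsilon^{1/3}$, and take $0\le s'<s''\le J$ with $s''-s'\le\alpha^2$. We have $F_\pm(s'')-F_\pm(s')=B_\pm-M_\pm$, where
\begin{align*}
B_\pm&=\frac1m\int_{s'}^{s''}\sum_{k\in A_\pm(v)}w_k(s''-v)\,dv\le C\alpha\sup_{[s',s'']}\zeta_\pm,\\
M_\pm&=\frac1m\int_{-\infty}^{s'}\sum_{k\in A_\pm(v)}\{w_k(s'-v)-w_k(s''-v)\}\,dv\ge0 .
\end{align*}
The smaller of the two suprema is either zero or at most the oscillation of $X_\tau-X_{\tau'}$. So it is at most the increment of $Y=X_\tau+X_{\tau'}$. Using the corresponding sign,
\begin{equation} \label{incr}
F(s'')\le F(s')+\epsilon+C\alpha\{Y(s'')-Y(s')\}-\min(M_+,M_-).
\end{equation}
An interval of length at most $1$ can be cut into at most $2\alpha^{-2}$ such pieces. Summing (\ref{incr}) shows that $F$ increases by at most $C\alpha$ over any such interval in $[0,J]$.

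Now let $1\le s\le J-2$. If $[s',s'']\subset[s+1,s+2]$, the last inequality in (\ref{wb}) gives $M_\pm\ge c(s''-s')e_\pm(s)$. By (\ref{Fe}),
\[
\min\{e_+(s),e_-(s)\}\ge c\int_{s-1}^sF\ge c\{F(s)-C\alpha\}.
\]
Summing (\ref{incr}) over $[s,s+2]$, we obtain the contraction
\[
F(s+2)\le(1-c)F(s)+C\alpha .
\]
Take $J=4+\lceil C\log(1/\epsilon)\rceil$ with $C$ large enough. Then $F_\pm(J)\le C\alpha$, and so $e_\pm(J)\le C\alpha$.

Let $\mathcal I_k$ be the interval between $\tau_k$ and $\tau'_k$, and $h_k(s)=\int_{\mathcal I_k}w_k(s-v)\,dv$. Then $|h_k'(s)|=|w_k(s-\tau_k)-w_k(s-\tau_k')|$ almost everywhere. The function $h_k$ increases up to $\max(\tau_k,\tau_k')$ and decreases afterwards, so that $\int_{J-1}^J|h_k'|\le2\max_{[J-1,J]}h_k$. Splitting the integral which defines $h_k$ at $s-v=\alpha$, we get
\[
\max_{[J-1,J]}h_k\le Cd_k\sqrt\alpha\;1\{\mathcal I_k\cap[J-2,J]\ne\emptyset\}+\frac{Cd_k}{\sqrt\alpha}\int_{\mathcal I_k\cap(-\infty,J]}e^{-\mu(J-v)}\,dv .
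\]
The units counted by the indicator have
\[
\frac1m\sum d_k\le\max(X_\tau,X_{\tau'})(J)-\min(X_\tau,X_{\tau'})(J-3)\le C .
\]
The second terms add up to $Cm\alpha^{-1/2}\{e_+(J)+e_-(J)\}$. Since $\|b_k\|\le1$, we have shown that (\ref{local}) implies
\begin{equation} \label{localres}
\int_{J-1}^J\|H_\tau(s)-H_{\tau'}(s)\|\,ds\le Cm\,\epsilon^{1/6}.
\end{equation}

\noindent Now let $\tau,\tau'$ be any two schedules, and put $\varepsilon=\varepsilon(\tau)+\varepsilon(\tau')+1/\Lambda$. We may suppose that $\varepsilon\le1$, since (\ref{stab}) below is otherwise trivial. Take $\epsilon=\sqrt\varepsilon$ and $J$ as above.

For $0<x<\Lambda$, let $\sigma_\tau(x)$ solve $G_\tau(\sigma)=x$. The image of Lebesgue measure under $\sigma_\tau$ has density $\nu_\tau$, which is within $\varepsilon\Lambda$ of $1_{[0,\Lambda]}$ in $L^1$. By Markov's inequality, the set of $x$ such that
\[
\int_0^{J+1}\big|\nu_\tau\{\sigma_\tau(x)+s\}-1\big|\,ds>\epsilon/2
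\]
has measure at most $\varepsilon\Lambda+(J+1)+2(J+1)\varepsilon\Lambda/\epsilon\le CJ\epsilon\Lambda$. The same holds for $\tau'$. For every other $x$, the schedules $\tau-\sigma_\tau(x)$ and $\tau'-\sigma_{\tau'}(x)$ satisfy (\ref{local}), and hence (\ref{localres}).

Moreover, for $0\le\phi\le1$ and $0\le s\le J$,
\[
\Big|\int_0^\Lambda\phi\big[H_\tau\{\sigma_\tau(x)+s\}/m\big]\,dx-\int_0^\Lambda\phi(H_\tau/m)\Big|\le\varepsilon\Lambda+J,
\]
and likewise for $\tau'$. Averaging over $s\in[J-1,J]$ gives Proposition \ref{stability}.

\begin{prop} \label{stability}
Assume that $\|b_k\|\le1$ for all $k$. Let $\phi$ be a $1$-Lipschitz function of a non-negative definite matrix, with values in $[0,1]$. For any two schedules,
\begin{equation} \label{stab}
\frac1\Lambda\Big|\int_0^\Lambda\phi(H_\tau/m)-\int_0^\Lambda\phi(H_{\tau'}/m)\Big|\le C\big\{\varepsilon(\tau)+\varepsilon(\tau')+1/\Lambda\big\}^{1/12}.
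\end{equation}
\end{prop}

\noindent The constant does not depend on the length of the frame, nor on the inclusion probabilities.

\section{Asymptotic normality for a frame in a given order} \label{sec:6}

\noindent Let $\phi$ have values in $[0,1]$ and a Lipschitz constant $\lesssim1$. Propositions \ref{window} and \ref{stability}, with (\ref{defect}) and Jensen's inequality, give
\begin{equation} \label{occ}
E\Big|\sum_{i<T}\lambda_i^2\phi(H_i/m)-\int_0^\Lambda\phi(H^*/m)\Big|\lesssim m^{-1/96}\Lambda .
\end{equation}
Let $\gamma=m^{-1/96}+\eta$. The choice $\phi=\min\{1,(2-2\ell/\kappa)^+\}$ yields
\begin{equation} \label{degen}
E\sum_{i<T}\lambda_i^2\,1\{\ell(H_i)<\kappa m/2\}\lesssim\gamma\Lambda .
\end{equation}
Next let $\phi_\kappa=\min(\R_\kappa,1)$. It equals $\R(H)$ if $\|H\|\le1$ and $\ell(H)\ge\kappa/2$. Both $H_i/m$ and $H^*/m$ have norm at most $1$. By (\ref{defect}),
\begin{equation} \label{Vphi}
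\Big|V_m-m\int_0^\Lambda\phi_\kappa(H^*/m)\Big|\le\eta d+C\Lambda .
\end{equation}
Hence (\ref{occ}) and (\ref{degen}) give $E|\sum_{i<T}\lambda_i^2\R(H_i)-V_m|\lesssim\gamma d$.

In this sum $\lambda_i^2$ may be replaced by $E_i\lambda_i^2$. Indeed the difference is a martingale, with variance at most $Cm^2\Lambda\le Cd^2/m$ by (\ref{clock}). Let
\[
\mathcal V=\sum_{i<T}E_i\{\lambda_i\,\check y^\top u(i)\}^2 .
\]
We use Proposition \ref{onestep} at the steps where $\ell(H_i)\ge\kappa m/2$, and (\ref{crude1}) with (\ref{degen}) at the other steps. This gives
\begin{equation} \label{qv}
E|\mathcal V-V_m|\lesssim\gamma d .
\end{equation}

The martingale $\check y^\top\{\pi(i)-\pi\}$ has increments bounded by $m$, and its conditional variances add up to $\mathcal V$. Its final value differs from $\ty-t_y$ by a conditionally centred term bounded by $m$. Thus $|V(\ty)-E\mathcal V|\le m^2\le d/m$. Under (H3) and (H4), we have $m^2/V_m\to0$ and $\mathcal V/V_m\to1$ in probability. These two conditions imply, by the martingale central limit theorem \citep[Corollary 3.1]{hh80}, that $V_m^{-1/2}(\ty-t_y)$ is asymptotically standard normal. \\

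\noindent We turn to variance estimation. We have $H^S-H^*=\sum_k(I_k-\pi_k)c_k$, where $c_k(s)=\pi_k^{-1}w_k(s-\tau_k^*)b_kb_k^\top$ has Frobenius norm at most $C\psi(s-\tau_k^*)$ for $s>\tau_k^*$. We bound $E\int_0^\Lambda\|H^S-H^*\|$ in three parts.
\begin{itemize}
\item The parts of the $c_k$ with $s-\tau_k^*<1/m$ contribute at most $2\sum_k\int_0^{1/m}w_k\le Cm^{-1/2}d$.
\item The remaining parts have squared norm at most $C\log m$ in $L^2(ds)$. Apply (\ref{crude}) in this Hilbert space, and then the Cauchy-Schwarz inequality. The terms in $\pi_k(T)-\pi_k$ contribute $\lesssim(\Lambda d)^{1/2}=m^{-1/2}d$.
\item The terms in $I_k-\pi_k(T)$ concern fewer than $m$ units, and contribute at most $Cm$.
\end{itemize}
By (\ref{lip}), it follows that $E\int_0^\Lambda|\R(H^S)-\R(H^*)|\lesssim\gamma d$. For $s>\Lambda$, both $\R(H^*)$ and $E\R(H^S)$ are at most $m\nu_{\tau^*}$, whose integral is at most $C\Lambda$ by (\ref{defect}). This completes the proof of our main result.

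\begin{prop} \label{main}
Let the sample be drawn by Algorithm \ref{algo}, and assume (H1)-(H2). Whatever the order of the frame,
\[
|V(\ty)-V_m|+E|\hat V_m-V_m|\lesssim(m^{-1/96}+\eta)\,d .
\]
If (H3)-(H4) also hold, then $V(\ty)/V_m\to1$, $E|\hat V_m/V_m-1|\to0$, and
\[
\hat V_m^{-1/2}(\ty-t_y)\to\mathcal N(0,1)\quad\textrm{in law}.
\]
\end{prop}

\noindent The exponent has not been optimized, and should not be used to choose $m$ in practice. \\

\noindent Using the same $\beta$ at all times in the definition of $V_m$ gives $V_m\le V_{DT}$. More generally, cut the frame into consecutive strata $U^1,U^2,\ldots$, and use a vector $\beta_h$ from the entry of the first unit of $U^h$ until that of the first unit of $U^{h+1}$. By (\ref{XG}), the units of earlier strata have integrated weight at most $Cm$ over this period. Hence
\begin{equation} \label{strat}
V_m\le\sum_h\sum_{k\in U^h}d_k(\check y_k-a_k^\top\beta_h)^2+Cm\sum_h(1+\|\beta_h\|^2).
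\end{equation}
Also, (\ref{crude}) with $c_k=(1-\pi_k)b_kb_k^\top$ gives $E\|\hat\Gamma-\Gamma\|\lesssim\sqrt d+m$. So by (\ref{lip}),
\begin{equation} \label{dtest}
E|\hat V_{DT}-V_{DT}|\lesssim\sqrt d\qquad\textrm{if }\ell(\Gamma)\ge\kappa d/2 .
\end{equation}
The condition holds under (H3), because $\ell(\Gamma)\ge\int_0^\Lambda\ell(H^*)\ge(1-\eta)\kappa d$.

\begin{prop} \label{comp}
We have $V_m\le V_{DT}$, and (\ref{strat}) holds for any consecutive strata and any vectors $\beta_h$. Under (H1)-(H4), $E|\hat V_{DT}/V_{DT}-1|\to0$, and the normal confidence intervals based on $\hat V_{DT}$ have asymptotic coverage at least equal to the nominal level.
\end{prop}

\noindent The last term in (\ref{strat}) is $o(d)$ for $o(d/m)$ strata with bounded coefficients. The algorithm then does as well as the Deville-Till\'e formula for balancing within each stratum, although no stratum is specified when the sample is drawn. This gain is reflected by $\hat V_m$, and not by $\hat V_{DT}$. \\

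\noindent The condition $m\to\infty$ cannot be removed. Fix $m\ge2$, and let $q=1$ and $x_k=\pi_k=1/2$. Consider the step at which unit $k+1$ enters the window, or step $T$ if there is none. At this step $\sum_{l\le k}\pi_l(i)=k/2$, and fewer than $m$ of the first $k$ units are undecided. So the sum of $I_l-1/2$ over any run of consecutive units is at most $2m$ in absolute value.

Cut the frame into runs of $K=32m^2$ units. Independently in each run, draw $\check y$ uniformly among the vectors of signs with sum zero. Then $V_{DT}=N/4$, and two signs in a run have covariance $-1/(K-1)$. The average of $V(\ty)$ over $\check y$ is therefore at least
\[
\frac NK\cdot\frac{K^2/4-4m^2}{K-1}=\frac N4\cdot\frac{K-1/2}{K-1}.
\]

\begin{prop} \label{nec}
Let $m\ge2$, $q=1$ and $x_k=\pi_k=1/2$. For every multiple $N$ of $32m^2$, there is a variable with $\check y_k=\pm1$ such that $V_{DT}=N/4$ and $V(\ty)\ge\{1+1/(64m^2)\}V_{DT}$.
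\end{prop}

\section{Asymptotic normality for a frame in random order} \label{sec:7}

\noindent Suppose that the frame is first sorted by independent uniform keys $\omega_k\in[0,1]$. We replace (H3) and (H4) by conditions which do not involve the order.
\begin{itemize}
\item[] H3b. We have $\ell(\Gamma)\ge2\kappa d$.
\item[] H4b. We have $V_{DT}\ge m^{-o(1)}d$.
\end{itemize}
The times $\tau_k^\circ=\Lambda\omega_k$ form a schedule for the sorted frame. For $0\le s\le\Lambda$, the matrix $H_{\tau^\circ}(s)$ is a sum of independent terms. Its mean $\Lambda^{-1}\sum_kb_kb_k^\top\int_0^sw_k$ is within $Cme^{-\mu s}$ of $m\Gamma/d$. Its variance in Frobenius norm is at most $\Lambda^{-1}\sum_k\int w_k^2\le m$. The same computation applies to $m\nu_{\tau^\circ}(s)$, with $1$ in place of $b_kb_k^\top$. Since $\int\nu_{\tau^\circ}=\Lambda$, we obtain
\[
E\varepsilon(\tau^\circ)+\frac1\Lambda\,E\int_0^\Lambda\big\|H_{\tau^\circ}(s)/m-\Gamma/d\big\|\,ds\le Cm^{-1/2}.
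\]
Proposition \ref{stability}, applied to $\tau^\circ$ and to the fluid schedule of the sorted frame, gives for $\phi$ as in (\ref{occ})
\[
E\Big|\frac1\Lambda\int_0^\Lambda\phi(H^*/m)-\phi(\Gamma/d)\Big|\lesssim m^{-1/24}.
\]
With $\phi=\min\{1,(2-\ell/\kappa)^+\}$, assumption (H3b) yields $E\eta\lesssim m^{-1/24}$. With $\phi=\phi_\kappa$, inequality (\ref{Vphi}) then yields $E|V_m-V_{DT}|\lesssim m^{-1/24}d$. The bound (\ref{qv}) holds for every order, so that on averaging over the keys
\[
E|\mathcal V-V_{DT}|\lesssim m^{-1/96}d .
\]
We include the keys in the initial $\sigma$-field and conclude as in Section \ref{sec:6}, using (\ref{dtest}) for the variance estimator.

\begin{prop} \label{rand}
Assume (H1), (H2), (H3b) and (H4b). Let the sample be drawn by Algorithm \ref{algo} from a frame in uniformly random order. Then $V(\ty)/V_{DT}\to1$, $E|\hat V_{DT}/V_{DT}-1|\to0$, and
\[
\hat V_{DT}^{-1/2}(\ty-t_y)\to\mathcal N(0,1)\quad\textrm{in law}.
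\]
\end{prop}

\noindent \citet{dt05} derived their formula by treating the design as Poisson sampling conditioned on balance. Proposition \ref{rand} obtains it without any appeal to entropy. The weight $\pi_k(1-\pi_k)$ appears as the mean time spent in the window by unit $k$.

Two cases are outside our results. At the width $m=q+1$, Proposition \ref{nec} shows that the variance bound may fail. Also, a frame sorted by one of the balancing variables will usually violate (H3). Such a frame is covered by Proposition \ref{rand} once it has been shuffled.

\begin{thebibliography}{}

\bibitem[Breidt and Chauvet(2011)]{bc11}
Breidt, F.J. and Chauvet, G. (2011).
Improved variance estimation for balanced samples drawn via the cube method.
{\em Journal of Statistical Planning and Inference}, 141:479--487.

\bibitem[Chatterjee et~al.(2023)]{cdg23}
Chatterjee, S., Dey, P.S., and Goswami, S. (2023).
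Central limit theorem for Gram-Schmidt random walk design. arXiv:2305.12512.

\bibitem[Chauvet(2014)]{c14}
Chauvet, G. (2014).
A note on the consistency of the Narain-Horvitz-Thompson estimator. arXiv:1412.2887.

\bibitem[Chauvet and Le~Gleut(2021)]{cl21}
Chauvet, G. and Le~Gleut, R. (2021).
Inference under pivotal sampling: properties, variance estimation, and application to tesselation for spatial sampling.
{\em Scandinavian Journal of Statistics}, 48:108--131.

\bibitem[Chauvet and Till\'e(2006)]{ct06}
Chauvet, G. and Till\'e, Y. (2006).
A fast algorithm for balanced sampling.
{\em Computational Statistics}, 21:53--62.

\bibitem[Davezies et~al.(2024)]{dhv24}
Davezies, L., Hollard, G., and Vergara~Merino, P. (2024).
Revisiting randomization with the cube method. arXiv:2407.13613.

\bibitem[Deville and Till\'e(2004)]{dt04}
Deville, J.-C. and Till\'e, Y. (2004).
Efficient balanced sampling: the cube method.
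{\em Biometrika}, 91:893--912.

\bibitem[Deville and Till\'e(2005)]{dt05}
Deville, J.-C. and Till\'e, Y. (2005).
Variance approximation under balanced sampling.
{\em Journal of Statistical Planning and Inference}, 128:569--591.

\bibitem[Gabriel(2018)]{g18}
Gabriel, P. (2018).
Measure solutions to the conservative renewal equation.
{\em ESAIM: Proceedings and Surveys}, 62:68--78.

\bibitem[Hall and Heyde(1980)]{hh80}
Hall, P. and Heyde, C.C. (1980).
{\em Martingale Limit Theory and Its Application}. Academic Press.

\bibitem[Harshaw et~al.(2024)]{hssz24}
Harshaw, C., S\"avje, F., Spielman, D.A., and Zhang, P. (2024).
Balancing covariates in randomized experiments with the Gram-Schmidt walk design.
{\em Journal of the American Statistical Association}, 119:2934--2946.

\bibitem[Horvitz and Thompson(1952)]{ht52}
Horvitz, D.G. and Thompson, D.J. (1952).
A generalization of sampling without replacement from a finite universe.
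{\em Journal of the American Statistical Association}, 47:663--685.

\bibitem[Kaspi and Ramanan(2011)]{kr11}
Kaspi, H. and Ramanan, K. (2011).
Law of large numbers limits for many-server queues.
{\em Annals of Applied Probability}, 21:33--114.

\bibitem[Lovett and Meka(2015)]{lm15}
Lovett, S. and Meka, R. (2015).
Constructive discrepancy minimization by walking on the edges.
{\em SIAM Journal on Computing}, 44:1573--1582.

\bibitem[Narain(1951)]{n51}
Narain, R.D. (1951).
On sampling without replacement with varying probabilities.
{\em Journal of the Indian Society of Agricultural Statistics}, 3:169--175.

\bibitem[Pisier(1986)]{p86}
Pisier, G. (1986).
Probabilistic methods in the geometry of Banach spaces.
In {\em Probability and Analysis}, Lecture Notes in Mathematics 1206, pages 167--241. Springer.

\bibitem[Till\'e and Wilhelm(2017)]{tw17}
Till\'e, Y. and Wilhelm, M. (2017).
Probability sampling designs: principles for choice of design and balancing.
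{\em Statistical Science}, 32:176--189.

\end{thebibliography}

\end{document}
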